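# A Short Proof of the Adaptivity Gap in Model Selection under Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke, Kpotufe and Mahdaviyeh (2023) showed that a learner who uses source and target data to choose among nested models can be arbitrarily slower than an oracle who is told which model transfers best. We give a one-page proof of this theorem, improper learners included, with a better constant and a weaker condition on the sample sizes. The proof uses thresholds on four points. The labels of four target distributions cancel wherever the hypotheses disagree, so a single sum bounds the excess risk of all classifiers at once.

## 1 Introduction

In transfer learning, $n_P$ samples from a *source* $P$ supplement $n_Q$ samples from a *target* $Q$. How much they help depends on the hypothesis class, and can be measured by a *transfer exponent* $\rho$: under low noise, the source sample is worth about $n_P^{1/\rho}$ target samples. Given several nested classes, one would like to do as well as the class with the best exponent.

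The central theorem of Hanneke, Kpotufe and Mahdaviyeh [HKM23, Theorem 4, "Oracle Rate is Not Achievable"] says that this is impossible, already for two classes of VC dimension one. If their exponents are $\rho_a>\rho_b$ in an unknown order, every learner can be held to the rate $n_P^{-1/\rho_a}$, while knowing the order gives $n_P^{-1/\rho_b}$.

Much of the original proof concerns *improper* learners, whose output need not lie in either class. The classifier's bias is recorded on four intervals, and a hard distribution is selected by a three-way case analysis of these biases [HKM23, Proposition 3 and Appendix D.3]. A posterior computation then turns this into a bound for learners.

**Main Results.** Theorem 1 below contains the full statement, with the constant $1/256$ improved to $1/32$. Two observations shorten the proof.

- *Cancellation replaces the case analysis.* Risk differences are linear in the signed mass of a point, that is, its label times its probability. The signed masses of our four targets sum to zero wherever the hypotheses disagree. Hence no classifier, proper or not, has smaller total risk than a constant one.
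- *One sample replaces the posterior computation.* A single fixed sample has probability at least $1/2$ under every pair in the family, so only the learner's output on that sample matters.

The proof uses no outside result.

**Related Work.** The closest work is [HKM23], which contains the only earlier proof we know. The skeleton of our construction is theirs: four hypotheses, four pairs of distributions, and two target masses that are exchanged between the levels. Up to relabeling, our hypotheses are theirs restricted to four points, and the target excess risks follow the same pattern. Our contribution is the choice of atomic distributions and the analysis.

Both devices in that analysis are classical. Averaging over labelings underlies the no-free-lunch theorem [SB14, Section 5.1], and hiding rare points behind one heavy point is familiar from PAC lower bounds [EHKV89].

Transfer exponents come from [HK19] and are refined, for a fixed class, in [HK24]. Limits of adaptation with several sources, as opposed to several models, are studied in [HK22, HX26, CM26].

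**Paper Organization.** Section 2 fixes notation, Section 3 states the theorem, and Section 4 proves it. Two appendices give complements that the proof does not use. The first extends the theorem to minimal exponents. The second shows that the family cannot be made smaller.

## 2 Preliminaries

We use the setting of [HKM23], and take all sets and functions to be measurable.

**Basic Definitions.** For a distribution $\mu$ on $\mathcal X\times\{\pm1\}$ and classifiers $h,h':\mathcal X\to\{\pm1\}$, write
$$R_\mu(h)=\mu(h(X)\ne Y),\qquad \mathcal E_\mu(h,h')=R_\mu(h)-R_\mu(h').$$
A *learner* $\hat h$ maps a sample from $P^{n_P}\times Q^{n_Q}$ to an arbitrary classifier. It may be randomized.

**Model Selection Setting.** Let $\mathcal H_1\subset\mathcal H_2$ have VC dimensions $d_1,d_2$, and let $h^*_{\mu,i}$ minimize $R_\mu$ over $\mathcal H_i$. Among several source minimizers, take one of largest target risk. The *excess risk* of a classifier is $\mathcal E_\mu(h)=\mathcal E_\mu(h,h^*_{\mu,2})$. The first level containing a hypothesis of excess risk zero is denoted $i^*_\mu$.

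**Definition 1.** Level $i$ satisfies the *Bernstein class condition* (BCC) under $\mu$, with constant $C_\beta$ and exponent $\beta_{\mu,i}\in[0,1]$, if
$$\mu(h\ne h^*_{\mu,i})\le C_\beta\,\mathcal E_\mu(h,h^*_{\mu,i})^{\beta_{\mu,i}}\qquad\text{for all }h\in\mathcal H_i .$$
We set $\beta_Q=\min_{i\ge i^*_Q}\beta_{Q,i}$.

**Definition 2.** Level $i$ has *transfer exponent* $\rho_i$, with constant $C_{\rho_i}$, if
$$\mathcal E_Q(h,h^*_{P,i})\le C_{\rho_i}\,\mathcal E_P(h,h^*_{P,i})^{1/\rho_i}\qquad\text{for all }h\in\mathcal H_i .$$

**Definition 3.** With the convention $1/0=\infty$, the rate of level $i$ is
$$\phi_\flat(i)=\min\left\{C_{\rho_i}\Big(\frac{d_i}{n_P}\Big)^{\frac1{(2-\beta_{P,i})\rho_i}}+\mathcal E_Q(h^*_{P,i}),\ \ \Big(\frac{d_{i^*_Q}}{n_Q}\Big)^{\frac1{2-\beta_Q}}\right\}.$$
The *oracle rate* is $\min_i\phi_\flat(i)$.

## 3 Overview of Results

**Theorem 1 (Adaptivity Gap).** There are classes $\mathcal H_1\subset\mathcal H_2$ with $d_1=d_2=1$ for which the following holds. Let $\rho_a>\rho_b\ge1$, $n_P\ge1$ and $0\le n_Q\le n_P^{1/\rho_a}$. Then there are four pairs $(P_\sigma,Q_\sigma)$ such that:

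1. each pair has transfer exponents $\{\rho_1,\rho_2\}=\{\rho_a,\rho_b\}$, with $C_{\rho_1}=C_{\rho_2}=1$;
2. each pair has $\min_i\phi_\flat(i)=n_P^{-1/\rho_b}$ and $\max_i\phi_\flat(i)=n_P^{-1/\rho_a}$;
3. every learner $\hat h$ satisfies
$$\max_\sigma\ \mathbb P_{P_\sigma^{n_P}\times Q_\sigma^{n_Q}}\Big[\mathcal E_{Q_\sigma}(\hat h)\ge\tfrac1{32}\max_i\phi_\flat(i)\Big]\ge\frac18 .$$

Theorem 4 of [HKM23] assumes $(32n_P)^{-1/\rho_a}\le 1/(32n_Q)$. This gives $n_Q\le32^{1/\rho_a-1}n_P^{1/\rho_a}\le n_P^{1/\rho_a}$, so Theorem 1 implies it. There as here, the two rates in item 2 are distinct once $n_P\ge2$.

Our family also keeps the further features of the original one. Its labels are noiseless, $i^*_P=2$, and $\mathcal E_Q(h^*_{P,i})=0$ at both levels, so the gap is due to the exponents alone.

**Remark 1 (Noise Parameters).** We obtain $\beta_{P,1}=\beta_{P,2}=\beta_{Q,1}=1$, with $i^*_Q=1$. The text of [HKM23] describes all $\beta$'s as equal to $1$. However, in their family as in ours, each target has two minimizers in $\mathcal H_2$ that disagree on a set of positive mass, so $\beta_{Q,2}=0$. The theorem is unaffected, since item 2 holds for every value of $\beta_Q$. Appendix B shows that $\beta_{Q,2}=0$ is in general unavoidable when $d_2=1$.

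## 4 Analysis

**Construction.** Let $\mathcal X=\{1,2,3,4\}$, and let $h_t(x)=+1$ if $x\ge t$ and $h_t(x)=-1$ otherwise. Take
$$\mathcal H_1=\{h_1,h_2\},\qquad\mathcal H_2=\{h_1,h_2,h_3,h_4\}.$$
These classes of thresholds have VC dimension one.

We encode a noiseless distribution $\mu$ by its vector $m$ of *signed masses*: it gives probability $|m(x)|$ to the labeled point $(x,\operatorname{sign}m(x))$. Changing the prediction at $x$ from $+1$ to $-1$ adds $m(x)$ to the risk. Since $h_1\equiv+1$, every classifier $h$ satisfies
$$\mathcal E_\mu(h)=\mathcal E_\mu(h_1)+\sum_{x:\,h(x)=-1}m(x).\tag{1}$$

Set
$$a=\tfrac18\,n_P^{-1/\rho_a},\qquad\varepsilon=a^{\rho_a},\qquad b=\varepsilon^{1/\rho_b}.$$
Then $b<a\le\frac18$, $\ \varepsilon n_P\le\frac18$ and $an_Q\le\frac18$.

An index $\sigma$ consists of a sign $s\in\{+,-\}$ and an ordering $(\rho_1,\rho_2)$ of $\{\rho_a,\rho_b\}$. Put $u_i=\varepsilon^{1/\rho_i}$, so that $(u_1,u_2)$ is $(a,b)$ or $(b,a)$. The middle column below defines the four pairs.

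| Distribution | Signed masses at $1,2,3,4$ | Excess risks of $h_1,h_2,h_3,h_4$ |
|---|---|---|
| $P_\sigma$, $s=+$ | $(\varepsilon,\ 2\varepsilon-1,\ -\varepsilon,\ 0)$ | $(1-2\varepsilon,\ 1-\varepsilon,\ \varepsilon,\ 0)$ |
| $Q_\sigma$, $s=+$ | $(u_1,\ u_2-u_1,\ -u_2,\ 1-2a)$ | $(0,\ u_1,\ u_2,\ 0)$ |
| $P_\sigma$, $s=-$ | $(-\varepsilon,\ 2\varepsilon-1,\ \varepsilon,\ 0)$ | $(1-\varepsilon,\ 1-2\varepsilon,\ 0,\ \varepsilon)$ |
| $Q_\sigma$, $s=-$ | $(-u_1,\ 0,\ u_2,\ 1-a-b)$ | $(u_1,\ 0,\ 0,\ u_2)$ |

In each row the absolute masses sum to one. By (1), the last column consists of the partial sums $\sum_{x<t}m(x)$, shifted to have minimum zero.

**Claim 1.** Items 1 and 2 of Theorem 1 hold.

*Proof.* The source minimizers $(h^*_{P,1},h^*_{P,2})$ are $(h_1,h_4)$ if $s=+$, and $(h_2,h_3)$ if $s=-$. In both cases they have target excess risk zero.

Pair $h_1$ with $h_2$, and $h_3$ with $h_4$. The partner $h$ of $h^*_{P,i}$ satisfies
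$$P(h\ne h^*_{P,i})=\mathcal E_P(h,h^*_{P,i})=\varepsilon,\qquad\mathcal E_Q(h,h^*_{P,i})=u_i=\varepsilon^{1/\rho_i}.\tag{2}$$
The only other hypotheses to check are $h_1,h_2$ at level 2. For these,
$$\mathcal E_Q(h)\le a\le\tfrac34\le\mathcal E_P(h)\le\mathcal E_P(h)^{1/\rho_2}.\tag{3}$$
So level $i$ has transfer exponent $\rho_i$ with constant $1$, and by (2) no smaller exponent has this constant. The same two displays give $\beta_{P,i}=1$ with $C_\beta=4/3$. Also $\beta_{Q,1}=1$, since $Q(h_1\ne h_2)=u_1=|\mathcal E_Q(h_1,h_2)|$.

Finally, $n_P^{-1/\rho_i}\le 1/n_Q\le(1/n_Q)^{1/(2-\beta_Q)}$, and therefore $\phi_\flat(i)=n_P^{-1/\rho_i}$. ∎

**Claim 2.** Every classifier $h:\mathcal X\to\{\pm1\}$ satisfies $\sum_\sigma\mathcal E_{Q_\sigma}(h)\ge a+b$.

*Proof.* Add the signed masses of the four targets. At $x=1$ and $x=3$ the two signs cancel, at $x=2$ the two orderings cancel, and at $x=4$ the sum is positive. Summing (1) over $\sigma$ therefore gives
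$$\sum_\sigma\mathcal E_{Q_\sigma}(h)\ \ge\ \sum_\sigma\mathcal E_{Q_\sigma}(h_1)\ =\ a+b.\qquad∎$$

**Proof of Theorem 1.** Only item 3 remains. Let $S_0$ be the sample in which every source point is $(2,-1)$ and every target point is $(4,+1)$. By a union bound, under each $\sigma$ it has probability at least
$$1-2\varepsilon n_P-2an_Q\ge\tfrac12 .$$
Let $g$ be the learner's output on $S_0$. It may be random, but its law does not depend on $\sigma$. By Claim 2, at least one of the four events $\{\mathcal E_{Q_\sigma}(g)\ge a/4\}$ always occurs, so one of them has probability at least $1/4$. For that $\sigma$,
$$\mathbb P\big[\mathcal E_{Q_\sigma}(\hat h)\ge a/4\big]\ge\tfrac12\cdot\tfrac14=\tfrac18 .$$
By Claim 1, $a/4=\frac1{32}\max_i\phi_\flat(i)$. ∎

**Remark 2 (The Oracle).** The table also shows that the oracle rate is attained on this family. An oracle returns $h_2$ if $\rho_1=\rho_b$, and $h_3$ if $\rho_2=\rho_b$. Its excess risk is at most $b\le n_P^{-1/\rho_b}$.

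## Conclusion

The adaptivity gap comes from a linear relation among four target distributions. Two targets that favor the same level share a nearly optimal classifier, which an oracle can use. The mixture of all four is pure noise wherever there is a choice to make, and so leaving the hierarchy does not help the learner.

## Appendix A. Minimal Exponents

A transfer exponent is *minimal* if no smaller one is valid with any constant. Theorem 6 of [HKM23] obtains minimal exponents for a hierarchy of thresholds and intervals, but only against proper learners. With a different hierarchy, cancellation handles all learners.

**Proposition 1.** Theorem 1 remains true if $\rho_1$ and $\rho_2$ are required to be minimal.

*Proof.* Replace the points $1$ and $3$ by the intervals $I_1=[\frac12,\frac32]$ and $I_2=[\frac52,\frac72]$. Let $\mathcal H_1=\{h_t:t\in I_1\}$ and $\mathcal H_2=\{h_t:t\in I_1\cup I_2\}$.

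Each interval inherits the mass and label of its point. Spread the source mass uniformly. Spread the target mass on $I_i$ so that the distance to the left endpoint has distribution function
$$F_i(z)=\tfrac12\big(z^{1/\rho_i}+1-(1-z)^{1/\rho_i}\big),\qquad 0\le z\le1 .$$
Since $F_i(z)+F_i(1-z)=1$, the distance to the right endpoint has the same law. Since $0\le1-(1-z)^{1/\rho_i}\le z\le z^{1/\rho_i}$, we have $\frac12z^{1/\rho_i}\le F_i(z)\le z^{1/\rho_i}$.

Risks are monotone in $t$ on each interval, and the four endpoint thresholds have the excess risks in the table. If $t\in I_i$ is at distance $z$ from the threshold of $h^*_{P,i}$, then (2) becomes
$$P(h_t\ne h^*_{P,i})=\mathcal E_P(h_t,h^*_{P,i})=\varepsilon z,\qquad\tfrac12(\varepsilon z)^{1/\rho_i}\le\mathcal E_Q(h_t,h^*_{P,i})\le(\varepsilon z)^{1/\rho_i}.$$
Display (3) still holds on $\mathcal H_1$, so Claim 1 follows. Letting $z\to0$ shows that $\rho_i$ is minimal.

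Identity (1) holds with $m$ a signed measure and $h_{1/2}\equiv+1$ in place of $h_1$. On $I_1\cup I_2$, two targets with the same ordering have equal marginals and opposite labels. So Claim 2 and the final step are unchanged. ∎

## Appendix B. The Construction Cannot Be Smaller

Consider a hierarchy with $d_2=1$, and a family of pairs each of which has:

- $\mathcal E_Q(h^*_{P,i})=0$ at both levels;
- $\beta_{P,i}=1$ at both levels, with constant $C_\beta$;
- a *good* level, meaning one with transfer exponent $\rho_b$ and constant $1$.

Let $\tau=\sqrt{32\ln(128(n_P+1))/n_P}$.

**Proposition 2.** Suppose that (a) the family has at most three pairs, or (b) $|\mathcal H_2|\le3$, or (c) every target has $\beta_{Q,2}>0$. Then there is a learner which, under every pair in the family, has
$$\mathcal E_Q(\hat h)\le\big((4+16C_\beta)\tau\big)^{1/\rho_b}$$
with probability at least $15/16$.

For $\rho_a>2\rho_b$ and bounded $C_\beta$, this bound is $o(n_P^{-1/\rho_a})$. So such a family can prove Theorem 1 in full only with at least four pairs, at least four hypotheses, and some target with $\beta_{Q,2}=0$. In particular, a two-point argument is not enough.

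*Proof.* Let $\hat R_P$ be the empirical source risk. For VC dimension one, the Vapnik–Chervonenkis inequality and Sauer's lemma [DGL96, Theorems 12.6 and 13.2] give
$$\mathbb P\Big[\sup_{h\in\mathcal H_2}|\hat R_P(h)-R_P(h)|>\tau\Big]\le8(n_P+1)e^{-n_P\tau^2/32}=\tfrac1{16}.$$
We work outside this event. As in the upper bounds of [HKM23], we use sets of empirical near-minimizers,
$$A_i=\{h\in\mathcal H_i:\hat R_P(h)\le\min\nolimits_{\mathcal H_i}\hat R_P+2\tau\}.$$
Then $h^*_{P,i}\in A_i$, and $\mathcal E_P(h,h^*_{P,i})\le4\tau$ on $A_i$. If level $i$ is good, every $h\in A_i$ therefore has $\mathcal E_Q(h)\le(4\tau)^{1/\rho_b}$.

(a) There are a level $i$ and a pair $\sigma_0$ such that $i$ is good for every pair other than $\sigma_0$. Return $h^*_{P_{\sigma_0},i}$ if it lies in $A_i$, and any member of $A_i$ otherwise. Under $\sigma_0$ the excess risk is zero, and under the other pairs it is at most $(4\tau)^{1/\rho_b}$.

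(b) If $A_1$ and $A_2$ intersect, return a common member. Otherwise one of them is a singleton. Return its member, which is some $h^*_{P,i}$ and has excess risk zero.

(c) Suppose first that at some point $x$ there are $f,f'\in A_1$ and $g,g'\in A_2$ with $f(x)\ne f'(x)$ and $g(x)\ne g'(x)$. No point $z$ has $f(z)=f'(z)\ne g(z)=g'(z)$, since $\{x,z\}$ would then be shattered. By the BCC under $P$,
$$P(f\ne g)\le P(f\ne f')+P(g\ne g')\le16C_\beta\tau .$$
Thus $\mathcal E_P(f,h^*_{P,i})\le(4+16C_\beta)\tau$ at both levels, and we return $f$.

Otherwise, at every point at least one of $A_1,A_2$ is unanimous. Predict its label there, preferring $A_1$. At each point this classifier agrees with $h^*_{P,1}$ or $h^*_{P,2}$. Both minimize the target risk over $\mathcal H_2$, so they coincide $Q$-almost surely because $\beta_{Q,2}>0$. The excess risk is therefore zero. ∎
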